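\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hyperindex]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{Optimal Hardness of the CP-matrix Approximation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 90C60, 68Q17, 15B48}

\begin{abstract}
The completely positive (CP) matrices are the products $VV^T$ with $V$ entrywise nonnegative. We determine how well a nearest CP matrix can be approximated in polynomial time, with the error measured relative to the input. For every $\varepsilon>0$, we prove that it is NP-hard to distinguish a CP matrix $C$ from a matrix whose Frobenius distance to the CP cone is at least $(1-\varepsilon)\|C\|_F$. The reduction is deterministic and runs in polynomial time. So, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm improves on the zero matrix by a constant factor, even on inputs that have an exact CP-decomposition. For the $1$-norm, the $2$-norm and the $\infty$-norm, in contrast, there is a polynomial-time approximation scheme.
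\end{abstract}

\keywords{completely positive matrices, CP projection, hardness of approximation, probabilistically checkable proofs}

\maketitle

\section{Introduction}

Let $\mathcal S_n$ denote the space of real symmetric matrices of order $n$, with the inner product $A\bullet B=\tr(AB)$. A matrix in $\mathcal S_n$ is called completely positive (CP) when it has a CP-decomposition, that is, when it is a sum of matrices $vv^T$ with $v\in\mathbb R^n_+$. These matrices form a closed convex cone $\CP_n$. Its dual is the copositive cone
\[
\COP_n=\{M\in\mathcal S_n:\ x^TMx\ge0\ \text{for all}\ x\in\mathbb R^n_+\}.
\]

Sponsel and D\"ur \cite{SD} computed projections onto these cones by polyhedral approximation. Fan and Zhou \cite{FZ} studied the CP-matrix approximation problem, whose basic case is
\begin{equation}\label{prob}
d_p(C):=\min\{\|X-C\|_p:\ X\in\CP_n\},\qquad p\in\{1,2,\infty,F\}.
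\end{equation}
Here $p=1,2,\infty$ refer to the induced norms and $F$ to the Frobenius norm. They gave a convergent hierarchy of semidefinite relaxations, which also allows linear constraints on $X$. Their method treats the four norms alike, and in their worked examples it stops by the third relaxation. This leaves the question of what accuracy can be guaranteed in polynomial time.

Testing copositivity is co-NP-complete \cite{MK}. Dickinson and Gijben \cite{DG} proved that testing complete positivity is NP-hard, even up to a tolerance that is part of the input. Hence $d_p(C)$ cannot be efficiently approximated within a multiplicative factor unless $\mathrm P=\mathrm{NP}$, and the natural goal is an error of $\varepsilon\|C\|_p$. The tolerance in \cite{DG} tends to zero as the instance grows, so that result says nothing about a fixed $\varepsilon$. Recently, Vandaele \cite{Van} proved strong NP-hardness of finding a best approximation $VV^T$ with two columns. For the related set of separable states, a constant Frobenius error relative to the \emph{trace} can be reached in polynomial time \cite{Mal,JWX}. To our knowledge, the literature contains no hardness result for \eqref{prob} with a constant error relative to $\|C\|_p$.

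The zero matrix is CP, so $d_F(C)\le\|C\|_F$. Our main theorem says that this trivial bound cannot be improved efficiently.

\begin{theorem}\label{main}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish the following two cases for a nonzero rational matrix $C\in\mathcal S_n$:
\[
C\in\CP_n\qquad\text{and}\qquad d_F(C)\ge(1-\varepsilon)\|C\|_F .
\]
\end{theorem}

In the second case, $C$ is almost orthogonal to the whole CP cone. The other three norms behave in the opposite way, for an elementary reason.

\begin{theorem}\label{ptas}
Let $p\in\{1,2,\infty\}$ and $\varepsilon\in(0,1)$. Given a rational $C\in\mathcal S_n$, one can compute $X\in\CP_n$, together with a CP-decomposition, such that
\[
\|X-C\|_p\le d_p(C)+\varepsilon\|C\|_p .
\]
The running time is $(n/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length.
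\end{theorem}

The PCP theorem does not give Theorem \ref{main} directly. If a proof is written as a nonnegative vector $x$, then almost all of the Frobenius norm of $xx^T$ lies on pairs of positions that the verifier never compares. We therefore attach random hash values to the positions, so that the compared pairs carry a constant share of the norm of $\E xx^T$. This needs a verifier whose pattern of comparisons has a special algebraic form, and most of the paper is spent on building one. It yields a constant gap. Kronecker products of instances of rapidly increasing orders then raise the gap to $1-\varepsilon$.

Several ideas are borrowed. Recursive composition of verifiers is due to Arora and Safra \cite{AS}. Proofs given by nonnegative vectors were studied in \cite{JW,BFM}, and our comparison of $\ell_1$ and $\ell_2$ norms is of the kind used there. Zero-knowledge proofs with few queries go back to \cite{DFKNS}, and Broadbent and Grilo \cite{BG} used local simulation to obtain a many-one reduction to a marginal problem. We obtain local simulation by the method of \cite{IKOS}. The second way of satisfying a constraint in (C4) below is in the spirit of \cite{FLS}. Strengthening an instance so that its value multiplies under products is analogous to fortification \cite{Mos}.

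Section 2 proves a product inequality and states the known results that we use. Section 3 defines encodings of circuits by matrices. An encoding of exponential size is built in section 4, and its size is reduced in section 5. Theorems \ref{main} and \ref{ptas} are proved in section 6, and section 7 contains closing remarks.

\section{Preliminaries}

This section treats projections of Kronecker products, and then recalls facts about proofs of proximity, private computation and expanders. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $|\cdot|_1$ is the sum of the absolute values of the entries, and $\one$ is the all-ones vector. In statements about a sequence of instances, ``most'' means all but an $o(1)$ fraction.

\subsection{Projections and Kronecker products}
Let $C\ne0$, and let $W$ be its Frobenius projection onto $\CP_n$. Then $W-C\in\COP_n$ and $W\bullet(W-C)=0$. With $\rho(C):=\|W\|/\|C\|$, it follows that
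\begin{equation}\label{rho}
d_F(C)^2=(1-\rho(C)^2)\|C\|^2,\qquad C\bullet X\le\rho(C)\|C\|\|X\|\quad(X\in\CP_n).
\end{equation}

Call an entrywise nonnegative $B\in\mathcal S_n$ \emph{$\eta$-tame} if, for every $m$ and every $T\in\mathbb R_+^{m\times n}$, there is $Z'\in\CP_m$ with
\[
|TBT^T-Z'|_1\le\eta\,|TBT^T|_1 .
\]
This property is preserved by nonnegative linear combinations, and by the maps $B\mapsto SBS^T$ with $S\ge0$.

\begin{lemma}\label{product}
Let $A\in\mathcal S_m$ and $B\in\mathcal S_n$ be nonzero. If $B$ is $\eta$-tame, then
\[
\rho(A\otimes B)\le\rho(A)\rho(B)+m\eta .
\]
\end{lemma}

\begin{proof}
Let $X\in\CP_{mn}$ have norm one, and view the vectors in a CP-decomposition of $X$ as matrices $T_i\in\mathbb R_+^{m\times n}$. Let $W$ be the projection of $A$ onto $\CP_m$. Put
\[
Z=\sum_iT_iBT_i^T,\qquad Y=\sum_iT_i^TWT_i\in\CP_n .
\]
For all symmetric $A'$ we have $A'\bullet Z=(A'\otimes B)\bullet X$, so $\|Z\|\le\|B\|$. Likewise $\|Y\|\le\|W\|$. By tameness there is $Z'\in\CP_m$ with $\|Z-Z'\|\le\eta|Z|_1\le m\eta\|B\|$. The matrix $W-A$ is copositive and has norm at most $\|A\|$. Hence
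\[
(A\otimes B)\bullet X=A\bullet Z\le W\bullet Z+m\eta\|A\|\|B\| .
\]
Finally, $W\bullet Z=B\bullet Y\le\rho(B)\|B\|\rho(A)\|A\|$ by \eqref{rho}.
\end{proof}

\subsection{Proofs of proximity and algebraic tests}
Fix $k$. An \emph{$L$-circuit} is a Boolean circuit with $k$ inputs in $\{0,1\}^L$, at most $L$ gates and one output. The next theorem is the existence of constant-query proofs of proximity \cite{BGHSV,Din}, applied to inputs written in a code of constant relative distance. The map $\Dec$ is nearest-codeword decoding, and all strings are padded to a common length.

\begin{theorem}\label{pcpp}
There are constants $\kappa,\varepsilon_0>0$, a length $\Lambda=L^{O(1)}$, and maps $\Enc:\{0,1\}^L\to\{0,1\}^\Lambda$ and $\Dec:\{0,1\}^\Lambda\to\{0,1\}^L$ with $\Dec\circ\Enc=\mathrm{id}$, such that the following holds. From an $L$-circuit $\Phi$ one can compute in polynomial time a list of at most $\Lambda$ checks, each a predicate of $\kappa$ bits of strings $\pi_0,\dots,\pi_k\in\{0,1\}^\Lambda$.
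\begin{itemize}
\item[(i)] If $\pi_1,\dots,\pi_k$ are the encodings of a satisfying input, then all checks hold for some $\pi_0$.
\item[(ii)] If less than an $\varepsilon_0$ fraction of the checks fail, then $\Dec(\pi_1),\dots,\Dec(\pi_k)$ satisfy $\Phi$.
\end{itemize}
\end{theorem}

We will assign the checks, as evenly as possible, to the elements $y$ of a set of size at least $\Lambda$, and speak of \emph{check $y$}. Each check then receives at least half of its fair share.

\begin{theorem}\label{tests}
There are constants $\delta_0>0$ and $\alpha_0\in\mathbb N$ such that the following hold for $\delta\le\delta_0$.
\begin{itemize}
\item[(i)] \cite{BLR} If $f:\F_2^m\to\F_2$ satisfies $f(u)+f(v)=f(u+v)$ for a $1-\delta$ fraction of the pairs, then $f$ differs from a linear function on an $O(\delta)$ fraction of the points.
\item[(ii)] \cite{ALMSS} Let $q\ge\alpha_0d^3$ and $f:\F_q^m\to\F_q$. Let a polynomial $f_\ell$ of degree at most $d$ be given on each affine line $\ell$. If $f_\ell(x)=f(x)$ for a $1-\delta$ fraction of the pairs $x\in\ell$, then $f$ differs from a polynomial of degree at most $d$ on an $O(\delta)$ fraction of the points.
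\end{itemize}
\end{theorem}

Part (ii) also holds for vector-valued $f$, with absolute constants. Indeed, for each linear functional $\lambda$, the function $\lambda\circ f$ is close to a unique polynomial. By uniqueness this polynomial is linear in $\lambda$, so it equals $\lambda\circ\tilde f$ for one polynomial map $\tilde f$. A random $\lambda$ detects $f(x)\ne\tilde f(x)$ with probability at least $1/2$.

\subsection{Private computation}
The \emph{view} of a party in a protocol consists of its input, its random bits and the messages it receives. Two views are \emph{consistent} if the messages that each implies for the other are those recorded in the other.

\begin{theorem}[\cite{BGW,IKOS}]\label{mpc}
For every $f:\F_2^b\to\{0,1\}$ there is a finite protocol for five parties, with inputs $z_1,\dots,z_5\in\F_2^b$, in which every party always outputs $f(z_1+\dots+z_5)$. The joint law of any two views depends only on the inputs of these two parties and on the output. Any five pairwise consistent views are the views of one execution.
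\end{theorem}

We use this only with $b$ constant.

\subsection{Expanders}
By \emph{expanders} we mean a family of regular graphs, or biregular bipartite graphs, whose random walks have a uniform spectral gap. On expanders the Poincar\'e inequality holds: the variance of a real function is at most a constant times its mean squared difference along edges. Applying it to indicator functions shows that a function with arbitrary values, if unchanged along most edges, takes one value at most vertices, in the above sense of ``most''. We need two families.

Let $\A=\F_2[t]$. The group $\mathrm{Sp}_4(\A)$ is a lattice in $\mathrm{Sp}_4(\F_2((t^{-1})))$, and so has Kazhdan's property (T) \cite{Mar91,BHV}. For nonconstant $\phi\in\A$, it acts transitively on the \emph{unimodular} vectors of $(\A/\phi)^4$, those whose entries generate the unit ideal. As in Margulis's construction \cite{Mar73}, we obtain:
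\begin{itemize}
\item[(X1)] There is a finite set $\Sigma=\Sigma^{-1}\subset\mathrm{Sp}_4(\A)$ such that the edges $(u,\sigma u)$, $\sigma\in\Sigma$, form expanders on the unimodular vectors of $(\A/\phi)^4$, uniformly in $\phi$.
\end{itemize}
The second family comes from projective spaces over $\F_q$ of dimension at least two \cite[Section 9.3]{BCN}.
\begin{itemize}
\item[(X2)] Suppose the point--hyperplane incidence graph has $v$ vertices on each side and degree $\delta$. Then $q<\delta\le v/q$, and its nontrivial singular values are at most $\sqrt\delta$. In dimension at least four, the line--plane incidence graph has normalized second singular value at most $q^{-1/2}$.
\end{itemize}

\section{Encoding circuits by matrices}

In this section we define the object to be constructed, and show that it gives a constant gap. The definition is designed for recursion. Implied constants may depend on $k$, but never on $L$, $r$ or the circuits.

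A \emph{network} is a finite set of nodes and wires. Each node $a$ has an $L$-circuit $\Phi_a$ and a list of $k$ distinct wires. The network is \emph{satisfiable} if its wires can be given values in $\{0,1\}^L$ that satisfy all the circuits.

For all $L\ge2$ and all integers $r$ above some constant, suppose that we are given the following data.
\begin{itemize}
\item Integers $s\ge s_0=\Omega(s)$, and an index set $\mathcal I$ of size $O(s^2)$. It contains $k$ disjoint copies of a set $\mathcal P$, called \emph{ports}. The restriction of $x\in\mathbb R^{\mathcal I}$ to port $i$ is written $x^{[i]}$.
\item A set of \emph{words} $w\in\{0,1\}^{\mathcal P}$. Each word has exactly $s_0$ ones and a \emph{meaning} in $\{0,1\}^L$. Every string is a meaning, and words with different meanings satisfy $w^Tw'\le s_0-\Omega(s)$.
\item For each $L$-circuit, a list of quadratic forms on $\mathbb R^{\mathcal I}$, called \emph{tests}. The length of the list is a constant, and the matrix of each test has Frobenius norm $O(s)$.
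\item For each network, a symmetric nonnegative rational matrix $B$, with a block $B_{ab}\in\mathbb R^{\mathcal I\times\mathcal I}$ for each pair of nodes. The block depends only on $\Phi_a$, on $\Phi_b$, on whether $a=b$, and on which wires of $a$ and $b$ coincide.
\end{itemize}
For $x\in\mathbb R_+^{\mathcal I}$, put $c(x)=\one^Tx/s$ and $\nu(x)=\|x\|^2+sc(x)^2$. The \emph{defect} of $x$ is
\[
\Delta_\Phi(x)=\min\Big\{\nu(x),\ \big|\|x\|^2-sc(x)^2\big|+\min\sum_{i=1}^k\|x^{[i]}-c(x)w_i\|^2\Big\}.
\]
The inner minimum is over words $w_1,\dots,w_k$ whose meanings satisfy $\Phi$. In particular, $\Delta_\Phi=\nu$ if $\Phi$ is unsatisfiable.

\begin{definition}\label{enc}
These data form a \emph{$k$-port encoding} if the following hold.
\begin{itemize}
\item[(E1)] For every network, $\|B_{ab}\|=O(1)$, $\one^TB_{ab}\one=s^2$ and $\tr B_{aa}=s$. The block $B_{aa}$ is orthogonal to the tests of $\Phi_a$. If wire $i$ of $a$ is wire $j$ of $b$, then the submatrix of $B_{ab}$ on ports $i$ and $j$ has trace $s_0$.
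\item[(E2)] If the network is satisfiable, then $B$ is CP.
\item[(E3)] For every network, $B$ is $O(1/r)$-tame.
\item[(E4)] Take any sequence of parameters $(L,r)$ with $r\to\infty$. For each, take a finitely supported random pair $(\Phi,x)$ with $x\ge0$ and $\E\nu(x)=1$. If each test of $\Phi$, evaluated at $x$, has expectation $o(1)$, then $\E\Delta_\Phi(x)=o(1)$.
\end{itemize}
The \emph{cost} of the encoding is the time needed to write down a block.
\end{definition}

\begin{proposition}\label{gap}
For a $1$-port encoding, let $B(\Phi,r)$ be the matrix of the network with the single circuit $\Phi$. There are constants $\theta<1$ and $r_0$ such that $\rho(B(\Phi,r))\le\theta$ whenever $\Phi$ is unsatisfiable and $r\ge r_0$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $r\to\infty$, $\Phi$ unsatisfiable and $\rho(B)\to1$. Since $\|B\|=O(1)$, there are CP matrices $X=\E xx^T$, with $x\ge0$, such that $\|X-B\|=o(1)$. The matrices of $\nu$ and of the tests have norm $O(s)$. By (E1), $\E\nu(x)=2s+o(s)$ and every test has expectation $o(s)$. After rescaling $x$, this contradicts (E4), because $\Delta_\Phi=\nu$.
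\end{proof}

When proving (E4), we call an event \emph{negligible} if it contributes $o(1)$ to $\E\,sc(x)^2$. If $\delta\ge0$ is a random variable with $\E\,sc(x)^2\delta=o(1)$, then Markov's inequality gives $\delta=o(1)$ uniformly outside a negligible event.

\section{An encoding of exponential size}

This section is devoted to the following result.

\begin{theorem}\label{base}
For every $k$ there is a $k$-port encoding of cost $2^{L^{O(1)}}r^{O(1)}$.
\end{theorem}

We first turn a circuit into constraints on a bounded-degree graph that does not depend on the circuit. We then hash the vertices of this graph, and use Theorem \ref{mpc} to make the second moments independent of the satisfying assignment.

\subsection{Constraints on a fixed graph}
Take $\Lambda$ from Theorem \ref{pcpp}. Put
\[
e=26\lceil\log_2(\Lambda+\log_2r)\rceil,\qquad\Lambda'=\Lambda+\lceil(\log_2r)/e\rceil .
\]
Choose distinct irreducible polynomials $\phi_1,\dots,\phi_{\Lambda'}\in\A$ of degree $e$. Let $\phi$ be their product, and let $R=\A/\phi$. Then $r\le|R|\le2^{O(\Lambda^2)}r^{O(1)}$.

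A \emph{site} is an element $\uu=(u,v,y)$ of $U=R^4\times R^4\times R^4$. It is \emph{regular} if $u$, $v$ and $y$ are unimodular. The fraction of irregular sites is at most $3\Lambda'2^{-4e}$, which tends to zero as $r\to\infty$. By (X1), the action of $\Sigma$ on the three factors makes the regular sites an expander. Let $K=\lceil3/\varepsilon_0\rceil$, and let $\mathcal G_0$ consist of the products of these generators up to a large constant length. Then
\begin{equation}\label{hall}
|\mathcal G_0S|\ge K|S|\quad\text{for every set $S$ of at most $r$ regular sites.}
\end{equation}

Write $\lfloor\cdot\rfloor$ and $\{\cdot\}$ for the polynomial and fractional parts of a vector of rational functions, and $\langle\cdot,\cdot\rangle$ for the symplectic form. For $u\in\A^4$ and $\sigma\in\Sigma$, define
\[
\psi_j(u)=\langle u,\lfloor u/\phi_j\rfloor\rangle\bmod\phi,\qquad b_{j,\sigma}(u)=\lfloor\sigma\{u/\phi_j\}\rfloor .
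\]
The vector $b_{j,\sigma}(u)\in\A^4$ has bounded degree and depends only on $u\bmod\phi$. We have $\lfloor\sigma u/\phi_j\rfloor=\sigma\lfloor u/\phi_j\rfloor+b_{j,\sigma}(u)$, and $\sigma$ preserves the form. This gives the first of the following identities in $R$, and the second is immediate:
\begin{align}
\psi_j(\sigma u)&=\psi_j(u)+\langle\sigma u,b_{j,\sigma}(u)\rangle,\label{incr}\\
\psi_j(u+\phi u')&=\psi_j(u)+(\phi/\phi_j)\langle u,u'\rangle.\label{hol}
\end{align}
Thus $\psi_j$ is a function of $u\bmod\phi^2$. For an $\F_2$-linear map $\alpha:R\to\F_2$, the function $\alpha\circ\psi_j$ depends only on $u\bmod\phi$ exactly when $\alpha$ vanishes on the ideal $I_j=(\phi/\phi_j)R$. We use this to read bit $j$ of a string with a pattern of queries that does not depend on $j$. Fix a nonzero linear map $\chi_j:R\to\F_2$ that factors through $\A/\phi_j$. It is nonzero on $I_j$, and zero on $I_{j'}$ for $j'\ne j$.

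Let $\Phi$ be an $L$-circuit, and assign its checks to the vectors $y\in R^4$. The unknowns are \emph{tables} $U\to\F_2$, namely $F_0,\dots,F_k$, $\beta_1,\dots,\beta_\kappa$ and $G_1,\dots,G_\kappa$. A constant number of further tables name an element $\tau\in\mathcal G_0$ at each site $\uu'$, and we say that $\tau\uu'$ \emph{owns} $\uu'$. The \emph{constraint} at $\uu=(u,v,y)$ is the conjunction of the following conditions, for all $i$, $l$ and $\sigma\in\Sigma$.
\begin{itemize}
\item[(C1)] $F_i(\uu)=F_i(\sigma u,v,y)=F_i(u,v,\sigma y)$ and $\beta_l(\uu)=\beta_l(\sigma u,v,y)$.
\item[(C2)] $F_i(\uu)+F_i(v,u,y)=F_i(u,u+v,y)$.
\item[(C3)] If the $l$-th bit read by check $y$ is $\pi_i(j)$, and $z=\langle\sigma u,b_{j,\sigma}(u)\rangle$, then
\[
G_l(\sigma u,v,y)+G_l(\uu)=F_i(u,v+ze_1,y)+F_i(\uu)+\beta_l(\uu)\chi_j(z).
\]
\item[(C4)] Check $y$ accepts $\beta_1(\uu),\dots,\beta_\kappa(\uu)$, or $\uu$ is irregular, or $\uu$ owns at least $K$ sites.
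\end{itemize}
Here $e_1=(1,0,0,0)$. The constraint reads only sites in $\mathcal G\uu$, for a fixed finite set $\mathcal G=\mathcal G^{-1}\subset\mathrm{GL}_{12}(\A)$ that contains $\mathcal G_0$ and the identity.

A table is \emph{linear} if it has the form $\lambda(v)$ with $\lambda$ linear over $\F_2$. Its \emph{string} $\pi\in\{0,1\}^\Lambda$ has $\pi(j)=0$ exactly when $\lambda$ vanishes on $I_je_1$. Its \emph{meaning} is $\Dec(\pi)$.

\begin{lemma}\label{csp}
\begin{itemize}
\item[(i)] If $\Phi$ has a satisfying input, then all constraints can be satisfied, with $F_i$ depending only on the $i$-th input for $i\ge1$.
\item[(ii)] Any $r$ constraints can be satisfied with $F_0=\dots=F_k=0$.
\item[(iii)] If $r\to\infty$ and most constraints hold, then, outside an $o(1)$ fraction of the sites, $F_1,\dots,F_k$ agree with linear tables whose meanings satisfy $\Phi$.
\end{itemize}
\end{lemma}

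\begin{proof}
(i) Take the strings from Theorem \ref{pcpp}(i). Put $\alpha_i=\sum_j\pi_i(j)\chi_j$ and $F_i(\uu)=\alpha_i(v_1)$. In the notation of (C3), put $\beta_l(\uu)=\pi_i(j)$. Then $\alpha=\alpha_i+\pi_i(j)\chi_j$ vanishes on $I_j$. So $G_l(\uu)=\alpha(\psi_j(u))$ is well defined by \eqref{hol}, and (C3) follows from \eqref{incr}. The other conditions are clear.

(ii) Set all $F_i$, $\beta_l$ and $G_l$ to zero. By \eqref{hall} and Hall's theorem, each regular site among the given ones can be made the owner of $K$ sites.

(iii) By (C1) and (X1), each $F_i$ is $o(1)$-close to a function of $v$. By (C2) and Theorem \ref{tests}(i), it is $o(1)$-close to a linear table $\lambda_i(v)$. Let $\pi_i$ be the string of this table, and put $\alpha_i(z)=\lambda_i(ze_1)$. The elements of $\mathcal G$ permute $U$, so most constraints still hold when $F_i$ is replaced by $\lambda_i$.

For most pairs $(v,y)$, the constraints hold for most $u$. Fix such a pair and an index $l$, with $i,j$ as in (C3). By (C1), $\beta_l$ takes one value $\beta$ for most $u$. Put $\alpha=\alpha_i+\beta\chi_j$. By (C3) and \eqref{incr}, the function
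\[
u\mapsto G_l(u\bmod\phi,v,y)+\alpha(\psi_j(u))
\]
on $(\A/\phi^2)^4$ is unchanged along most edges $(u,\sigma u)$. By (X1) it takes one value for most $u$. Comparing $u$ with $u+\phi u'$ and using \eqref{hol}, we get $\alpha((\phi/\phi_j)\langle u,u'\rangle)=0$ for most $(u,u')$. When $u$ is unimodular, $\langle u,u'\rangle$ is uniform in $R$. So $\alpha$ vanishes on more than half of $I_j$, hence on all of it. This means that $\beta=\pi_i(j)$.

At most a $1/K$ fraction of the sites own $K$ sites. By (C4), the strings $\pi_i$ therefore fail at most a fraction $2/K+o(1)<\varepsilon_0$ of the checks. Now apply Theorem \ref{pcpp}(ii).
\end{proof}

\subsection{Hashing the sites}
Let $h=(\deg\phi)/26$. For $z\in R$, let $\Theta(z)\in\F_2^h$ list the coefficients of $t^{-1},\dots,t^{-h}$ in $z/\phi$. For a uniformly random $\omega\in R^{26}$ and a site $\uu=(\uu_1,\dots,\uu_{12})$, put
\[
\eta_\omega(\uu)=\big(\Theta(\omega_l\uu_i)\big)_{l\le26,\ i\le12}.
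\]
This \emph{hash value} lies in a set of exactly $|U|$ elements.

Let $\tau\in\mathcal G$. Call two hash values \emph{$\tau$-related} if they equal $\eta_\omega(\uu)$ and $\eta_\omega(\tau\uu)$ for some $\omega$ and $\uu$. The entries of $\tau$ and $\tau^{-1}$ have bounded degree, so either value determines all but $O(1)$ bits of the other. Hence each value is $\tau$-related to $O(1)$ values. The next lemma says that the remaining correlations are small. It is a function field analogue of Rogers's moment estimates for random lattices \cite{Rog}.

\begin{lemma}\label{hash}
We have $\sum_{\uu,\uu',\eta,\eta'}\Pr[\eta_\omega(\uu)=\eta,\ \eta_\omega(\uu')=\eta']^2=O(1)$.
\end{lemma}

\begin{proof}
Since $\eta_\omega$ is linear in $\omega$, the sum equals $\sum_{\uu,\uu'}\Pr[\eta_\omega(\uu)=\eta_\omega(\uu')=0]$. The coefficient of $t^{-1}$ in $zz'/\phi$ is a nondegenerate pairing on $R$. So the sum equals
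\[
\sum_{z\in R^{24}}2^{-26\dim V_z},\qquad V_z=\operatorname{span}_{\F_2}\{t^jz_i:\ 0\le j<h,\ 1\le i\le24\}.
\]
Order the elements $t^jz_i$ lexicographically by $(j,i)$. Let $d_i$ be the least $j$ such that $t^jz_i$ is a linear combination of its predecessors. Multiplication by $t$ shows that the same holds for all larger $j$. Thus $\dim V_z=\sum_i\min(d_i,h)$.

Fix $S=\{i:d_i<h\}$ and the values $d_i$ for $i\in S$. We count the possible $z$. For $i\in S$, there are at most $2^{24(d_i+1)}$ choices of the relation expressing $t^{d_i}z_i$. For $i\notin S$, there are $2^{26h}$ choices of $z_i$. The remaining coordinates solve a linear system over $R$ with a matrix $P\in\A^{S\times S}$. Row $i$ of $P$ has degree $d_i$, and the leading coefficients of the rows form a unitriangular matrix. So $\deg\det P=\sum_{i\in S}d_i$. The kernel of $P$ on $R^S$ has the same size as its cokernel, which is a quotient of $\A^S/P\A^S$. Hence the system has at most $2^{\deg\det P}$ solutions. The whole sum is therefore at most
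\[
\sum_S\prod_{i\in S}\sum_{d_i\ge0}2^{24(d_i+1)+d_i-26d_i}=O(1).\qedhere
\]
\end{proof}

\subsection{The matrix and the tests}
In a network, let the tables $F_1,\dots,F_k$ of a node belong to its wires, and let its other tables be private. Given values for all tables, perform the following experiment. Split every table entry, independently, into five random bits, called \emph{shares}, whose sum is that entry. For each node and site, run the protocol of Theorem \ref{mpc} for the constraint there, giving party $j$ the $j$-th shares of the entries read.

Each site of a node has five \emph{share cells} for every table, and five \emph{view cells}. The experiment puts into every cell a \emph{symbol} from an alphabet of constant size. Two of the five families of shares are jointly uniform, whatever the tables are. By Theorem \ref{mpc}, the joint law of the symbols in two cells is therefore the same for all tables that satisfy the constraints whose views occupy these cells. Such tables exist by Lemma \ref{csp}(ii). The law involves only $O(1)$ table entries and can be computed by enumeration. Let $\mu$ be the matrix of these joint probabilities, indexed by triples (node, cell, symbol). It is defined for every network, satisfiable or not.

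Let $s$ be the number of cells of a node, which is a constant multiple of $|U|$. Let $\mathcal I$ consist of the triples (cell, hash value, symbol). For indices at sites $\uu,\uu'$ with hash values $\eta,\eta'$, the entry of $B$ is defined as the corresponding entry of $\mu$ multiplied by
\[
\Pr[\eta_\omega(\uu)=\eta,\ \eta_\omega(\uu')=\eta'] .
\]
Then $|\mathcal I|=O(s^2)$, and the cost is $|R|^{O(1)}$.

Port $i$ consists of the indices in the share cells of $F_i$, and $s_0=5|U|$. A word selects one index in each of these cells, in such a way that the selected shares add up to a linear table. The word has the meaning of that table. Different linear tables differ at half of the sites, so the words are separated as required.

For each $\tau\in\mathcal G$, join every cell at $\uu$ to every cell at $\tau\uu$ by a directed edge. This graph has a constant degree $D$. Two indices at the ends of such an edge are \emph{compatible} if their hash values are $\tau$-related and their symbols pass those of the following requirements that apply:
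\begin{itemize}
\item a view is well formed and has output $1$;
\item the views of two parties at the same site are consistent;
\item the input in a view agrees with the corresponding shares.
\end{itemize}
Let $A_{\gamma\gamma'}$ be the $0$--$1$ matrix of compatible pairs on the edge $(\gamma,\gamma')$. Two distinct indices in one cell are \emph{rivals} if they are compatible with a common index. Write $x_\gamma$ for the part of $x$ in cell $\gamma$, and $\delta_*$ for the fraction of irregular sites. The tests are
\begin{align*}
M_1(x)&=\|x\|^2-sc(x)^2,&M_2(x)&=\sum_{\gamma\text{ irregular}}\|x_\gamma\|^2-\delta_*\|x\|^2,\\
M_3(x)&=\sum_{(\xi,\xi')\text{ rivals}}x_\xi x_{\xi'},&M_4(x)&=D\|x\|^2-\sum_{(\gamma,\gamma')}x_\gamma^TA_{\gamma\gamma'}x_{\gamma'}.
\end{align*}
The form $sc(x)^2$ has the matrix $\one\one^T/s$, of norm $O(s)$. All other terms have bounded entries, with $O(1)$ nonzero entries in each row. So the tests have norm $O(s)$.

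\subsection{Proof of Theorem \ref{base}}
\textbf{(E1) and (E2).} The entries of $\mu$ are at most $1$, so $\|B_{ab}\|=O(1)$ by Lemma \ref{hash}. On each pair of cells, $B$ is a probability distribution. It is supported on compatible pairs when the cells are adjacent. It is supported on the diagonal when they are the same cell, or hold the same share of a wire. This gives the identities in (E1). If the network is satisfiable, use the tables of Lemma \ref{csp}(i) in the experiment. Then $B=\E xx^T$, where $x$ is the $0$--$1$ vector that records all hash values and symbols.

\smallskip
\textbf{(E3).} The matrix $B$ is an average of matrices $S_\omega\mu S_\omega^T$ with $S_\omega\ge0$, so it suffices to treat $\mu$. Delete the zero rows and columns of $\mu$. Only finitely many protocols occur, so the remaining diagonal entries are at least a constant $\delta_1>0$.

Let $T\ge0$ be nonzero, with columns $T_\xi$, and let $t_0=|T|_1$. Draw $\xi_1,\dots,\xi_r$ independently with probabilities $|T_\xi|_1/t_0$. By Lemma \ref{csp}(ii), choose tables that satisfy the at most $r$ constraints involved, and run the experiment. Let $\iota_l$ be $1$ if the symbol of $\xi_l$ appears in its cell, and $0$ otherwise. Put
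\[
z=\frac{t_0}{r}\sum_{l=1}^r\iota_l\frac{T_{\xi_l}}{|T_{\xi_l}|_1}\ \ge0 .
\]
Although the tables depend on the sample, the conditional expectation of $\iota_l\iota_{l'}$ is always $\mu_{\xi_l\xi_{l'}}$. Hence
\[
\E zz^T=(1-1/r)\,T\mu T^T+H,\qquad H\ge0,\quad|H|_1\le t_0^2/r .
\]
So the CP matrix $\E zz^T$ is within $2t_0^2/r$ of $T\mu T^T$ in $|\cdot|_1$. Moreover $|\E zz^T|_1\ge(\E\one^Tz)^2\ge\delta_1^2t_0^2$, which gives $|T\mu T^T|_1\ge(\delta_1^2-1/r)t_0^2$. This proves (E3).

\smallskip
\textbf{(E4).} Write $c=c(x)$. By the test $M_1$, both $\E\|x\|^2$ and $\E sc^2$ equal $1/2+o(1)$. Let $m_\gamma=\|x_\gamma\|$, and let $\bar m$ be the mean of these $s$ numbers.

Set to zero each coordinate of $x$ that has a rival of at least the same value, and call the result $\hat x$. Then $\|x-\hat x\|^2\le M_3(x)$. On the support of $\hat x$, each $A_{\gamma\gamma'}$ has at most one nonzero entry in every row and column. So $\hat x_\gamma^TA_{\gamma\gamma'}\hat x_{\gamma'}\le m_\gamma m_{\gamma'}$, and
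\[
\frac12\sum_{(\gamma,\gamma')}(m_\gamma-m_{\gamma'})^2\le M_4(x)+O\big(\|x\|\sqrt{M_3(x)}\big).
\]
The right side has expectation $o(1)$. Apply the Poincar\'e inequality on the cells at regular sites, and the test $M_2$ on the others. We obtain $\E\sum_\gamma(m_\gamma-\bar m)^2=o(1)$, and so $\E s\bar m^2=1/2+o(1)$. Since $c\ge\bar m$, it follows that $\E sc(c-\bar m)=o(1)$.

Let $w\in\{0,1\}^{\mathcal I}$ select a largest coordinate of $x$ in each cell. For $x_\gamma\ne0$, that coordinate is at least $m_\gamma^2/|x_\gamma|_1\ge2m_\gamma-|x_\gamma|_1$. Thus $w^Tx\ge s(2\bar m-c)$, and
\begin{equation}\label{close}
\E\|x-cw\|^2\le\E\big[M_1(x)+4sc(c-\bar m)\big]=o(1).
\end{equation}
In particular, $\E|\|x\|^2-sc^2|=o(1)$. So a negligible event contributes $o(1)$ to $\E\nu(x)$.

The form $M_4$ has bounded operator norm, so $\E M_4(cw)=o(1)$ by \eqref{close}. Now $M_4(cw)$ is $c^2$ times the number of edges on which $w$ selects an incompatible pair. Outside a negligible event, $w$ is therefore compatible on most edges. By Theorem \ref{mpc}, the tables obtained by adding the selected shares then satisfy most constraints. By Lemma \ref{csp}(iii), changing $o(s)$ shares turns the ports of $w$ into words whose meanings satisfy $\Phi$. Together with \eqref{close}, this gives $\E\Delta_\Phi(x)=o(1)$. \qed

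\section{Reducing the size}

We now replace one circuit by a network of much smaller circuits.

\begin{theorem}\label{compose}
A $(k+3)$-port encoding of cost $t(L,r)$ yields a $k$-port encoding of cost $L^{O(1)}t(L',r)^{O(1)}$, where $L'=(\log 2L)^{O(1)}$.
\end{theorem}

We call the given encoding the \emph{inner} one, and keep the symbols $s$, $s_0$ and $\mathcal I$ for it. The hash function will now be a random symmetry $g$ of a projective geometry. The description of $g$ is short, so the small circuits can themselves verify that each hash value comes from $g$.

\subsection{Sites and labels}
Take $\Lambda$ from Theorem \ref{pcpp}. Put
\[
b=2+\lceil\log_2\Lambda\rceil,\qquad m=4+\lceil\log\Lambda/\log b\rceil,\qquad d=mb,
\]
and choose a prime $q$ between $\alpha_0d^3$ and $2\alpha_0d^3$. Then $q^m=L^{O(1)}$. Identify the positions $1,\dots,\Lambda$ with distinct points $t_1,\dots,t_\Lambda$ of $\{0,\dots,b-1\}^m\subset\F_q^m$. By interpolation, every string is the list of values at these points of a polynomial of degree at most $d$. The \emph{meaning} of a polynomial $f$ is $\Dec(\pi)$, where $\pi(j)=1$ exactly when $f(t_j)=1$.

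Regard $\F_q^m$ as the affine part of projective $m$-space. A \emph{flag} is an incident pair of one of the types
\[
(\text{point},\text{plane}),\qquad(\text{line},\text{plane}),\qquad(\text{line},\text{hyperplane}).
\]
The three types are equally numerous. The \emph{carrier} of a flag is the affine part of its plane for the first two types, and of its line for the third. In this section a \emph{site} is a pair $(\text{flag},y)$, where $y$ is a point or a hyperplane in a second copy of the projective space. Let $U$ be the set of sites, and let $N=|U|=L^{O(1)}$. Define three graphs on $U$.
\begin{itemize}
\item Graph 1 keeps $y$ and a plane fixed, and joins incident points and lines in that plane.
\item Graph 2 keeps $y$ and a line fixed, and joins incident planes and hyperplanes through that line.
\item Graph 3 keeps the flag fixed, and joins incident points and hyperplanes $y$.
\end{itemize}
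Let $U_j$ be the set of nonisolated sites of graph $j$. Its components on $U_j$ are point--hyperplane incidence graphs, with parameters $v_j$ and $\delta_j$ as in (X2). For every $\varphi:U\to\mathbb R$ with mean $\bar\varphi$, we have
\begin{equation}\label{poin}
\|\varphi-\bar\varphi\one\|^2\le O(1)\sum_{j=1}^3\frac1{\delta_j}\sum_{u\sim_jv}(\varphi(u)-\varphi(v))^2 .
\end{equation}
Indeed, fix $y$ and use (X2). Graph 1 bounds the distance of $\varphi$ from a function of the plane, and graph 2 bounds its distance from a function of the line. The line--plane graph then bounds its distance from a constant. Graph 3 controls the dependence on $y$.

The group $G=\mathrm{GL}_{m+1}(\F_q)^2$ acts on $U$ and preserves the three graphs. By the Bruhat decomposition, the orbit of a pair of flags is determined by their types and the dimensions of the intersections of their members. Every member has bounded dimension or codimension. Hence $G$ has $O(1)$ orbits on $U\times U$, and they can be listed in polynomial time.

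Let $\Phi$ be an $L$-circuit, and assign its checks to the points $y$. A \emph{label} at a site consists of an element $g\in G$ and two tuples of polynomials of degree at most $d$ on the carrier,
\[
\mathbf f=(f_0,\dots,f_k),\qquad\mathbf h=(\beta_l,h_{l1},\dots,h_{lm})_{l\le\kappa}.
\]
If $y$ is a point, we also require the following at every point $x$ of the carrier. The values $\beta_l(x)$ are bits that check $y$ accepts. If the $l$-th bit read by check $y$ is $\pi_i(j)$, then
\begin{equation}\label{open}
f_i(x)-\beta_l(x)=\sum_{a=1}^m(x-t_j)_a\,h_{la}(x).
\end{equation}
Identity \eqref{open} is the usual certificate for a value of a polynomial (cf.\ \cite{PST}). A label has three \emph{messages}. Message 1 is the whole label. Message 2 is $g$, together with the restrictions of $\mathbf f$ and $\mathbf h$ to the line of the flag, if it has one. Message 3 is $(g,\mathbf f)$.

\begin{lemma}\label{ldt}
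Suppose that most sites have labels, and that for each $j$ most edges of graph $j$ join labels with the same message $j$. Then there are polynomials $f_0,\dots,f_k$ of degree at most $d$ on $\F_q^m$ whose restrictions form the tuple $\mathbf f$ of most labels. The meanings of $f_1,\dots,f_k$ satisfy $\Phi$.
\end{lemma}

\begin{proof}
For most points $y$, the hypotheses on labels and on graphs 1 and 2 hold among the sites with this $y$. Fix such a point. By (X2), there are a tuple of polynomials on each plane and a tuple on each line that agree with most labels. They agree with each other for most incident pairs of a line and a plane.

Two distinct random lines through a random affine point span a plane, and each forms a uniformly random affine line--plane pair with it. So their tuples agree at the point with probability $1-o(1)$. Give each point its most frequent value, and apply the vector-valued form of Theorem \ref{tests}(ii). Distinct polynomials of degree at most $2d$ differ at more than half of the points of an affine space. It follows that most labels with this $y$ are restrictions of one global tuple $(\mathbf f^y,\mathbf h^y)$. For the same reason, \eqref{open} and $\beta_l^2=\beta_l$ hold identically for this tuple. Thus each $\beta_l$ is a constant bit, equal to $f_i^y(t_j)$, and check $y$ accepts these bits.

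By graph 3 and (X2), the tuple $\mathbf f$ of most labels is a function of the flag alone. So $\mathbf f^y$ is the same tuple for most points $y$, and it restricts to the tuple $\mathbf f$ of most labels. Its strings pass most checks, and Theorem \ref{pcpp}(ii) applies.
\end{proof}

\subsection{The matrix and the tests}
For $z=(u,u')\in U\times U$, let $\Phi_z$ be a circuit with $k+3$ inputs. It accepts exactly when input $k+1$ is a label at $u$ with $gu=u'$, inputs $1,\dots,k$ are its polynomials $f_1,\dots,f_k$, and inputs $k+2$ and $k+3$ are its messages 2 and 3. Write polynomials on carriers as tables of values. Then $\Phi_z$ can be taken to be an $L'$-circuit, with $L'$ polynomial in $q$ and $m$.

The new index set is $U\times U\times\mathcal I$, and the new parameters are $s'=Ns$ and $s_0'=Ns_0$. For $i\le k$, the new port $i$ is the union of the inner ports $i$. To form a new word, choose $g\in G$ and a polynomial $f$ of degree at most $d$. For each $u$, place at $(u,gu)$ an inner word whose meaning is the restriction of $f$ to the carrier of $u$. The new word has the meaning of $f$. Different polynomials have different restrictions at a constant fraction of the sites, so these words are separated as required.

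Given a network and $g\in G$, form an inner network with nodes $(a,u)$ and circuits $(\Phi_a)_{(u,gu)}$. For $i\le k$, wire $i$ of $(a,u)$ is the pair formed by wire $i$ of $a$ and the site $u$. Wire $k+j$ is the triple formed by $a$, $j$ and the component of $u$ in graph $j$. Take the matrix of this inner network, and place node $(a,u)$ at position $(a,u,gu)$, with zeros elsewhere. The new matrix $B'$ is the average of these matrices over $g$.

The part of $B'_{ab}$ at $(u,u')$ and $(v,v')$ is therefore an inner block multiplied by $\Pr[gu=u',\,gv=v']$. This probability is $1/|O|$ if $(u,v)$ and $(u',v')$ lie in the same orbit $O$, and is zero otherwise. So the cost is as claimed. The squares of these probabilities add up to the number of orbits, and hence
\begin{equation}\label{norm}
\|B'_{ab}\|=O(1).
\end{equation}

Let $A_j$ be the adjacency matrix of graph $j$. Let $J_j$ be the adjacency matrix obtained by making each of its components on $U_j$ complete bipartite, and put $\bar A_j=J_j-A_j$. Define
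\[
Q_j=\frac{A_j\otimes A_j}{\delta_j},\qquad P_j=\frac{A_j\otimes\bar A_j+\bar A_j\otimes A_j}{v_j}.
\]
Both have Frobenius norm at most $N$. By (X2), the matrix $A_j^0=A_j-(\delta_j/v_j)J_j$ has operator norm at most $\sqrt{\delta_j}$, and $\delta_j/v_j\le1/4$. Expanding $A_j^0\otimes A_j^0$ gives the entrywise inequality
\begin{equation}\label{flat}
Q_j\le2Q_j^0+2P_j,\qquad\text{where }Q_j^0=(A_j^0\otimes A_j^0)/\delta_j,\quad\|Q_j^0\|_2\le1 .
\end{equation}

Write a new vector as $x=(x_z)_{z\in U\times U}$. Put $c_z=c(x_z)$, $\mathbf c=(c_z)$ and $c'=\one^Tx/s'=\sum_zc_z/N$. Let $x^{(j)}=(x_z^{[k+j]})_z$. The new tests are the following, for $j=1,2,3$.
\begin{itemize}
\item[(T1)] For each inner test, the sum over $z$ of that test of $\Phi_z$ at $x_z$.
\item[(T2)] $\|x\|^2-s\|\mathbf c\|^2$ and $\|x\|^2-s'c'^2$.
\item[(T3)] $(x^{(j)})^T(Q_j\otimes I)x^{(j)}-s_0\sum_{z\in U_j\times U_j}c_z^2$.
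\item[(T4)] $s_0\,\mathbf c^TQ_j\mathbf c-s_0\sum_{z\in U_j\times U_j}c_z^2$.
\item[(T5)] $(x^{(j)})^T(P_j\otimes I)x^{(j)}$.
\end{itemize}
On $\mathcal I$, both $I$ and $\one\one^T/s$ have norm $O(s)$. So every new test has norm $O(Ns)=O(s')$.

\subsection{Proof of Theorem \ref{compose}}
\textbf{(E1)--(E3).} The norm bound is \eqref{norm}. The identities in (E1) hold for each $g$ separately. Indeed, on the graph $\{(u,gu)\}$ of $g$, the matrix $Q_j$ restricts to $A_j/\delta_j$, and $P_j$ vanishes. Neighbours in graph $j$ share wire $k+j$. By the inner property (E1), both terms of (T3) and both terms of (T4) therefore have the value $s_0|U_j|$. The remaining identities follow by summing the inner ones.

Suppose that the network is satisfiable. Interpolate the encoding of the value of each wire, and the string $\pi_0$ of each node. For each point $y$, let the $\beta_l$ be the bits read by check $y$, and obtain the $h_{la}$ in \eqref{open} by division. For each hyperplane $y$, put $\mathbf h=0$. The restrictions of these polynomials satisfy the inner network for every $g$. This proves (E2). Property (E3) follows from the closure properties of tameness.

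\smallskip
\textbf{(E4).} By (T2), the expectations of $\|x\|^2$, $s\|\mathbf c\|^2$ and $s'c'^2$ all equal $1/2+o(1)$.

\emph{Step 1: decoding the blocks.} Apply the inner property (E4) to $(\Phi_z,x_z)$, with $z$ uniformly random and $x_z$ rescaled. By (T1),
\begin{equation}\label{inner}
\E\sum_z\Delta_{\Phi_z}(x_z)=o(1).
\end{equation}
Call $z$ \emph{good} if $\Delta_{\Phi_z}(x_z)<\nu(x_z)$. For good $z$, let $w_{z,1},\dots,w_{z,k+3}$ be minimizing words. Their meanings give a label, and $z=(u,gu)$ for the element $g$ in that label. For the other $z$, put $w_{z,i}=0$. By \eqref{inner}, each of
\begin{equation}\label{errors}
\sum_{z,i}\|x_z^{[i]}-c_zw_{z,i}\|^2,\qquad s\sum_{z\text{ not good}}c_z^2,\qquad\big|\|x\|^2-s\|\mathbf c\|^2\big|
\end{equation}
has expectation $o(1)$.

\emph{Step 2: neighbours agree.} Fix $j$, and write $w_z=w_{z,k+j}$ and $\xi=x^{(j)}$. Let $\hat\xi$ be the coordinatewise minimum of $\xi$ and $(c_zw_z)_z$. Since $0\le\hat\xi\le\xi$, inequality \eqref{flat} gives
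\begin{align*}
\xi^T(Q_j\otimes I)\xi-\hat\xi^T(Q_j\otimes I)\hat\xi&\le2(\xi-\hat\xi)^T(Q_j\otimes I)\xi\\
&\le4\|\xi-\hat\xi\|\|\xi\|+4\xi^T(P_j\otimes I)\xi .
\end{align*}
The last line has expectation $o(1)$, by \eqref{errors} and (T5). Subtracting (T3) from (T4), we conclude that
\[
\E\sum_{z,\zeta}Q_j(z,\zeta)\,c_zc_\zeta\,(s_0-w_z^Tw_\zeta)=o(1).
\]
Say that $z$ and $\zeta$ \emph{agree} if both are good and their labels have the same message $j$. The factor $s_0-w_z^Tw_\zeta$ is always nonnegative, and it is $\Omega(s)$ unless they agree. Using (T4) again, we obtain
\begin{equation}\label{agree}
\E\,s\Big[\sum_{z\in U_j\times U_j}c_z^2-\sum_{z,\zeta\text{ agree}}Q_j(z,\zeta)c_zc_\zeta\Big]=o(1).
\end{equation}

\emph{Step 3: one group element dominates.} For $g\in G$, define $\varphi_g:U\to\mathbb R_+$ as follows. If $(u,gu)$ is good and its label contains $g$, put $\varphi_g(u)=c_{(u,gu)}$. Otherwise put $\varphi_g(u)=0$. Pairs that agree have the same $g$. So the bracket in \eqref{agree} is at least
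\begin{equation}\label{dir}
\sum_g\frac1{\delta_j}\Big[\frac12\sum_{u\sim_jv}(\varphi_g(u)-\varphi_g(v))^2+\sideset{}{'}\sum_{u\sim_jv}\varphi_g(u)\varphi_g(v)\Big].
\end{equation}
The sums are over ordered pairs, and the primed sum is over those for which $(u,gu)$ and $(v,gv)$ do not agree.

Let $\bar\varphi_g$ be the mean of $\varphi_g$. By \eqref{poin}, we get $\E s\sum_g\|\varphi_g-\bar\varphi_g\one\|^2=o(1)$. Also $\sum_g\|\varphi_g\|^2=\sum_{z\text{ good}}c_z^2$. Hence
\[
\E\,s'\sum_g\bar\varphi_g^2=1/2+o(1).
\]
Choose $g^*$ with $\bar\varphi_{g^*}$ largest. Since $\sum_g\bar\varphi_g\le c'$, it follows that $\E s'c'\bar\varphi_{g^*}\ge1/2-o(1)$. Let $\chi$ be the indicator vector of the graph of $g^*$. Both $s\|\mathbf c-c'\chi\|^2$ and $s\|\varphi_{g^*}-c'\one\|^2$ are at most $s\|\mathbf c\|^2-2s'c'\bar\varphi_{g^*}+s'c'^2$. Therefore
\begin{equation}\label{single}
\E s\|\mathbf c-c'\chi\|^2=o(1),\qquad\E s\|\varphi_{g^*}-c'\one\|^2=o(1).
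\end{equation}
With \eqref{errors}, this gives $\E|\|x\|^2-s'c'^2|=o(1)$. So negligible events can be discarded.

\emph{Step 4: decoding the ports.} By \eqref{single}, outside a negligible event we have $\varphi_{g^*}(u)\ge c'/2>0$ for most $u$. Give each such site the label of $(u,g^*u)$. By the primed sum in \eqref{dir}, outside a further neg\-li\-gi\-ble event, most edges of each graph $j$ join labels with the same message $j$. Lemma \ref{ldt} now provides polynomials $f_1,\dots,f_k$ whose meanings satisfy $\Phi$.

For $i\le k$ and most $u$, the meaning of $w_{(u,g^*u),i}$ is the restriction of $f_i$. At the other sites, substitute any inner words with the required meanings. This produces new words $w_1',\dots,w_k'$ whose meanings satisfy $\Phi$, and
\[
\|x^{[i]}-c'w_i'\|^2=O\Big(\sum_z\|x_z^{[i]}-c_zw_{z,i}\|^2+s\|\mathbf c-c'\chi\|^2\Big)+o(s'c'^2).
\]
By \eqref{errors} and \eqref{single}, the expected defect is $o(1)$. \qed

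\section{CP-approximation in the four norms}

We can now prove the two theorems stated in the introduction.

\subsection{The Frobenius norm}

\begin{proof}[Proof of Theorem \ref{main}]
Take the $7$-port encoding of Theorem \ref{base}, and apply Theorem \ref{compose} twice. For large $L$, the resulting $1$-port encoding has cost
\[
L^{O(1)}\,2^{(\log\log L)^{O(1)}}\,r^{O(1)}=(Lr)^{O(1)} .
\]
Let $B(\Phi,r)$, $\theta$ and $r_0$ be as in Proposition \ref{gap}. By (E3), there is a constant $K_1$ such that $B(\Phi,r)$ is always $(K_1/r)$-tame. Fix an integer $t$ with $\theta^t\le\varepsilon/2$.

Given a circuit $\Phi$, let $C_0$ be the $1\times1$ matrix $(1)$. If $C_i$ has order $n_i$, define
\[
C_{i+1}=C_i\otimes B(\Phi,r_{i+1}),\qquad r_{i+1}=r_0+n_i\lceil2K_1t/\varepsilon\rceil .
\]
Since $t$ is a constant, the nonzero matrix $C=C_t$ is computed in polynomial time.

If $\Phi$ is satisfiable, every factor is CP by (E2), and so is $C$. Otherwise, Lemma \ref{product} and Proposition \ref{gap} give
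\[
\rho(C_{i+1})\le\theta\rho(C_i)+\frac{\varepsilon}{2t}.
\]
Thus $\rho(C)\le\varepsilon$, and $d_F(C)\ge\sqrt{1-\varepsilon^2}\,\|C\|\ge(1-\varepsilon)\|C\|$ by \eqref{rho}.
\end{proof}

The theorem applies to symmetric nonnegative matrix factorization, with no restriction on the number of columns.

\begin{corollary}
Let $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every rational CP matrix $C$, a rational matrix $V\ge0$ with $\|C-VV^T\|_F\le(1-\varepsilon)\|C\|_F$.
\end{corollary}

\begin{proof}
We may take $\varepsilon$ rational. Running the algorithm for its allotted time and checking its output would solve the problem of Theorem \ref{main} with parameter $\varepsilon/2$.
\end{proof}

It also shows that the absolute error in the algorithms of \cite{Mal,JWX} cannot be replaced by a relative one, unless $\mathrm P=\mathrm{NP}$. A matrix is \emph{separable} if it is a sum of matrices $aa^*\otimes bb^*$ with $a,b\in\mathbb C^n$. The embedding below is a variant of the one in \cite{Yu}.

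\begin{corollary}
For every fixed $\delta\in(0,1/\sqrt2)$, it is NP-hard to distinguish nonzero separable matrices from nonzero Hermitian matrices $S$ whose Frobenius distance to the separable cone is at least $\delta\|S\|_F$.
\end{corollary}

\begin{proof}
With $E_{ij}$ the matrix units, put
\[
S=\sum_{i,j}C_{ij}E_{ii}\otimes E_{jj}+\sum_{i\ne j}C_{ij}E_{ij}\otimes E_{ij},\qquad\text{so that }\|S\|\le\sqrt2\|C\| .
\]
If $C=vv^T$ with $v\ge0$, then $S$ is the average of $aa^*\otimes\bar a\bar a^*$, where $|a_i|^2=v_i$ and the phases are independent and uniform. So $S$ is separable whenever $C$ is CP.

For any separable $S'=\sum aa^*\otimes bb^*$, the matrix $X_{ij}=\sum|a_ib_i||a_jb_j|$ is CP. It satisfies $X_{ii}=S'_{ii,ii}$ and
\[
\operatorname{Re}S'_{ii,jj}\le X_{ij}\le\tfrac12(S'_{ij,ij}+S'_{ji,ji}).
\]
Hence $\|X-C\|\le\|S'-S\|$, and Theorem \ref{main} applies.
\end{proof}

\subsection{The $1$-norm, $2$-norm and $\infty$-norm}
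We use the sampling identity that underlies \cite{DF} and the grid approximation of \cite{BdK}, with a scaling adapted to the norm.

\begin{proof}[Proof of Theorem \ref{ptas}]
Let $k=\lceil7/\varepsilon\rceil$, and let $X$ be a minimizer of \eqref{prob}. Then $\|X\|_p\le2\|C\|_p$. There is a positive vector $w$ with $Xw\le\|X\|_pw$. For $p=1,\infty$ take $w=\one$, and for $p=2$ take a Perron vector on each irreducible block of $X$.

For each nonzero $v$ in a CP-decomposition of $X$, draw $i_1,\dots,i_k$ independently with probabilities $w_iv_i/(w^Tv)$, and put
\[
z=\frac{w^Tv}{k}\sum_{l=1}^k\frac{e_{i_l}}{w_{i_l}} .
\]
The sum over $v$ of the matrices $\E zz^T$ is
\[
\hat X=\Big(1-\frac1k\Big)X+\frac1k\operatorname{Diag}\big((Xw)_i/w_i\big).
\]
So $\|\hat X\|_p\le\|X\|_p$ and $\|\hat X-X\|_p\le2\|X\|_p/k$. We can write $\hat X=\sum\lambda_zzz^T$ with $\lambda_z\ge0$, where each $z\ge0$ has at most $k$ nonzero entries and largest entry $1$. Then $\sum\lambda_z\le\tr\hat X\le n\|X\|_p$.

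Round each entry of each $z$ down to a multiple of $1/(2nk^2)$. This changes $zz^T$ by at most $1/(nk)$ in norm, and changes $\hat X$ by at most $\|X\|_p/k$. There are $(nk)^{O(k)}$ possible rounded vectors. The cone generated by their outer products thus contains a matrix within $d_p(C)+6\|C\|_p/k$ of $C$.

Minimize the distance to $C$ over this cone, with coefficients in $[0,2n|C|_1]$, up to an additive error $\|C\|_p/k$. This is the minimization of a convex Lipschitz function over a box, which the ellipsoid method performs in the stated time.
\end{proof}

\section{Conclusions}

The choice of norm decides whether the CP-matrix approximation problem can be approximated. In the $1$-norm, the $2$-norm and the $\infty$-norm, any fixed accuracy relative to the input is reached in polynomial time. In the Frobenius norm, it is NP-hard to tell a CP matrix from one that is almost orthogonal to the cone. Unless $\mathrm P=\mathrm{NP}$, every outer approximation of $\CP_n$ whose distance function can be approximated in polynomial time therefore comes arbitrarily close to such matrices. This is a worst-case statement, and the degree of our reduction grows as $\varepsilon\to0$. We do not know whether the problem stays NP-hard when $\varepsilon=n^{-c}$ for a small constant $c>0$.

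\end{document}
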